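\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\clip}{\mathrm{clip}}

\title{The sharp parametric complexity of PCA-Net\\ for smooth operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanthaler proved that PCA-Net has no algebraic convergence rate on $C^k$ operators with Gaussian inputs, and conjectured a logarithmic lower bound. This paper determines the optimal rate. If the covariance eigenvalues decay like $j^{-\alpha}$ and the output space has dimension $q\le\infty$, then the worst-case mean squared error of ReLU PCA-Nets with $W$ non-zero parameters is, up to constant factors,
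\[
\min(q,\log W)\,(\log W)^{-\alpha k-1}
\]
for every $k\ge1$. Depth, weights, encoder and decoder are unrestricted. For $k\ge 2$, a single operator attains this rate at all large $W$, up to a factor that may tend to zero arbitrarily slowly. For every spectrum decaying faster than all powers, the logarithm of the error is determined with its leading constant. For every non-degenerate Gaussian measure, a single $C^\infty$ functional is shown to exclude all algebraic rates. The main tool is a multiscale cutoff, which bounds the first $k$ derivatives of a Gaussian random field in $d$ variables by $O(\sqrt d)$ everywhere, while leaving the field unchanged at most points.
\end{abstract}

\section{Introduction}

Many operator learning architectures consist of a linear encoder, a neural network and a linear decoder. In PCA-Net \cite{HU,BHKS}, the two linear maps come from principal component analysis (PCA). A basic question is how large the network must be when nothing but the smoothness of the target operator is known.

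Lanthaler \cite[Section 3.2]{L23} gave a negative answer, the \emph{curse of parametric complexity}. For a non-degenerate Gaussian input measure, any $k$ and any $\gamma>0$, there is a $C^k$ operator, depending on $\gamma$, on which every PCA-Net of size $W$ has mean squared error at least $c_\gamma W^{-\gamma}$. This excludes algebraic rates without identifying the true rate. In a remark following the theorem, he suggested that for algebraically decaying covariance eigenvalues one operator should have error at least $c(\log W)^{-\gamma}$, for some $\gamma$.

Logarithmic bounds have since been found for several related problems; see \cite{BFN} for a survey. We quote them for the squared error and eigenvalues $\lambda_j\asymp j^{-\alpha}$. Lanthaler and Stuart \cite{LS} treat ReLU networks and $C^k$ operators in the supremum norm, where lower bounds do not imply mean-square lower bounds. In mean square, Kovachki, Lanthaler and Mhaskar \cite{KLM} bound the nonlinear widths of the $C^k$ ball from below by $(\log n)^{-k(\alpha+6)}$ (cp.\ \cite[Theorem 3]{BFN}). Lanthaler \cite{L24} obtains the lower bound $(\log B)^{-\alpha-2}$ for Lipschitz functionals and models stored in $B$ bits.

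Two matching bounds are known that are close to our problem. Following work of Adcock, Griebel, Maier and Parhi \cite{AGM,AMP}, Liu \cite{Liu} showed that the minimax risk for learning \emph{Lipschitz} operators from $m$ random samples has order $\min(q,\log m)(\log m)^{-\alpha-1}$, where $q$ is the output dimension. Jiao \cite{Jiao} found the leading constant in the exponent for \emph{uniform} ReLU approximation of scalar functionals on boxes with exponentially decaying sides. To our knowledge, the optimal mean-square rate in terms of network size was not known for any $k$. For $k\ge2$ and algebraic decay, we are not aware of a sharp exponent under any of these measures of complexity.

We prove the following results.
\begin{itemize}
\item \textbf{The optimal rate for every $k$.} For $\lambda_j\asymp j^{-\alpha}$, the worst-case squared error over the $C^k$ unit ball has order $\min(q,\log W)(\log W)^{-\alpha k-1}$ (Theorem \ref{thm:main}). No factor of $\log\log W$ is lost.
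\item \textbf{The curse for a single operator.} The conjecture of \cite{L23} is true. For finite $q$ it holds for every $\gamma>\alpha k+1$ and fails for every $\gamma<\alpha k+1$; for $q=\infty$ the threshold is $\alpha k$. Without any assumption on the spectrum, the operator in Lanthaler's theorem can be chosen independently of $\gamma$ and $k$ (Theorem \ref{thm:single}).
\item \textbf{General spectra.} Under a mild regularity condition on the covariance $\Sigma$, the complexity is governed by the determinant $\det(I+S\Sigma)$ (Theorem \ref{thm:general}). For rapidly decaying spectra the relevant power of the determinant is $1/4$ if $q<\infty$ and $1/2$ if $q=\infty$ (Theorem \ref{thm:fast}).
\end{itemize}

Several ingredients come from earlier work. Weighted Hermite truncation is used for first derivatives in \cite{AGM,Liu}, and the transition in $q$ was found for $k=1$ in \cite{Liu}. Hard Lipschitz functions are obtained by modifying random functions in Bizeul and Klartag \cite{BK} and in \cite{Liu}. The use of pseudo-dimension for $L^p$ lower bounds goes back to Maiorov and Ratsaby \cite{MR}. The principal new step is a modification that controls derivatives of any fixed order with the optimal dependence on the dimension (Lemma \ref{lem:cutoff}). Its combinatorial part adapts the decomposition of a sparse random set into ``islands'', used by G\'acs \cite{Gacs} and by Durand, Romashchenko and Shen \cite{DRS} for cellular automata and tilings.

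\subsection{Overview}
Section \ref{sec:setting} defines the architecture and the approximation error. Section \ref{sec:theory} states the theorems, followed by the two general estimates behind them and sketches of their proofs. Section \ref{sec:conclusion} lists the remaining questions. Complete proofs are given in Appendices \ref{app:cutoff}--\ref{app:fast}.

\subsection{Notation}
The spaces $\cX$ and $\cY$ are real separable Hilbert spaces, with $\dim\cX=\infty$ and $q:=\dim\cY\in\{1,2,\dots,\infty\}$. We fix an orthonormal basis $(y_i)$ of $\cY$. The Euclidean norm is $|\cdot|$, and $[n]:=\{1,\dots,n\}$. The Fr\'echet derivative $D^jF(u)$ carries the operator norm of a $j$-linear map. For an interval $I$, $\clip_I$ is the nearest-point map from $\R$ onto $I$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants $c,C>0$ may change between occurrences.

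\section{PCA-Net and its approximation error}
\label{sec:setting}

\paragraph{Input measure.}
Let $\mu=N(0,\Sigma)$ be a non-degenerate Gaussian measure on $\cX$. The covariance has summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $(\phi_j)$. The \emph{coordinates} $u_j:=\langle u,\phi_j\rangle$ are independent under $\mu$. For $S>0$ and $J\subset\N$, put
\[
\Delta_J(S):=\prod_{j\in J}(1+S\lambda_j),\qquad
\Delta(S):=\Delta_\N(S)=\det(I+S\Sigma),\qquad
d(S):=\#\{j: S\lambda_j\ge1\}.
\]
Thus $d(S)$ counts the coordinates that are visible at resolution $S^{-1/2}$.

\paragraph{Architecture.}
A ReLU network $\psi$ is an alternating composition of affine maps and the componentwise activation $\sigma(t)=\max(t,0)$. Its size is the number of non-zero weights and biases. As in the lower bound of \cite{L23}, a \emph{PCA-Net} is any map
\[
\Psi=\cD_\cY\circ\psi\circ\cE_\cX,
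\]
where $\cE_\cX:\cX\to\R^{d_\cX}$ and $\cD_\cY:\R^{d_\cY}\to\cY$ are bounded and linear. These two maps and their dimensions are arbitrary. They may depend on the target, and they do not count towards the size. We say that $\Psi$ \emph{uses exact PCA} for a target $F$ if $\cE_\cX(u)=(u_1,\dots,u_{d_\cX})$ and the columns of $\cD_\cY$ are leading eigenvectors of $\E_{u\sim\mu}[F(u)\otimes F(u)]$.

\paragraph{Error.}
For $k\ge1$ and a $k$-times Fr\'echet differentiable $F:\cX\to\cY$, let
\[
\|F\|_{C^k}:=\max_{0\le j\le k}\sup_{u\in\cX}\|D^jF(u)\|,\qquad
M_k(F)^2:=\max_{0\le j\le k}\E_{u\sim\mu}\|D^jF(u)\|^2 .
\]
Following \cite{L23}, $\cC^k$ is the class of such $F$ for which $D^kF$ is bounded. The lower derivatives of $F\in\cC^k$ grow at most polynomially, so $M_k(F)<\infty$. We study
\[
e_W(F):=\inf_{\size(\psi)\le W}\E_{u\sim\mu}\|F(u)-\Psi(u)\|_\cY^2,
\qquad
E_k(W):=\sup_{\|F\|_{C^k}\le1}e_W(F),
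\]
where the infimum is over PCA-Nets. Note that $e_W(tF)=t^2e_W(F)$, and that $F\mapsto e_W(F)^{1/2}$ is $1$-Lipschitz on $L^2_\mu(\cX;\cY)$.

\begin{remark}
Translating the input changes only the biases of first-layer units with a non-zero incoming weight, so it at most doubles the size. The rates below therefore also hold for Gaussian measures with non-zero mean.
\end{remark}

\section{Approximation theory}
\label{sec:theory}

\subsection{The sharp curse of parametric complexity}

Our main result is the following.

\begin{theorem}[Optimal rate]
\label{thm:main}
Let $k\ge1$ and $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. Put
\[
\rho_k(W):=\frac{\min(q,\log W)}{(\log W)^{\alpha k+1}}.
\]
There are $c,C,W_0>0$, depending only on $k$ and $\mu$, such that
\[
c\,\rho_k(W)\le E_k(W)\le C\rho_k(W)\qquad\text{for all }W\ge W_0 .
\]
Moreover, $e_W(F)\le CM_k(F)^2\rho_k(W)$ for every $F\in\cC^k$ and $W\ge W_0$, and this bound is achieved by a PCA-Net that uses exact PCA.
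\end{theorem}

In other words, squared error $\epsilon$ requires size $\exp(\Theta(\epsilon^{-1/(\alpha k+1)}))$ for fixed finite $q$, and size $\exp(\Theta(\epsilon^{-1/(\alpha k)}))$ for $q=\infty$. In the worst case, optimizing the encoder and decoder improves on PCA by at most a constant factor in the error.

The worst operator in Theorem \ref{thm:main} could depend on $W$. The next theorem removes this dependence.

\begin{theorem}[A single operator]
\label{thm:single}
\leavevmode
\begin{enumerate}
\item[(a)] For every non-degenerate Gaussian $\mu$ there is an $F:\cX\to\R y_1$, with $\|F\|_{C^k}<\infty$ for all $k$, such that $e_W(F)\ge W^{-o(1)}$ as $W\to\infty$.
\item[(b)] Let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. If $k\ge2$, let $(\delta_W)$ be any positive sequence tending to zero. If $k=1$, let $\delta_W=(\log\log W)^{-2}$. There is an $F$ with $\|F\|_{C^k}\le1$ such that
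\[
e_W(F)\ge\delta_W\,\rho_k(W)\qquad\text{for all sufficiently large }W.
\]
\item[(c)] Let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and let $k\ge2$. There is an $F$ with $\|F\|_{C^{k-1}}\le1$ and $1$-Lipschitz $D^{k-1}F$ such that $e_W(F)\asymp\rho_k(W)$ for all sufficiently large $W$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) contains the curse of parametric complexity of \cite{L23}, with one operator for all $\gamma$ and $k$. Part (b) and the last assertion of Theorem \ref{thm:main} give the thresholds for the conjectured bound $e_W(F)\ge c(\log W)^{-\gamma}$ that were stated in the introduction.
\end{remark}

\subsection{Other spectra}

Theorem \ref{thm:main} is a special case of a result that needs only a one-sided regularity condition: there are $L\ge1$ and $\beta>1$ with
\begin{equation}
\label{eq:reg}
\lambda_j\le L\,(i/j)^\beta\lambda_i\qquad\text{for all }j\ge i.
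\end{equation}
This allows algebraic decay of order $\alpha>1$ with logarithmic corrections, as well as $\lambda_j=\exp(-\tau j^\omega)$ for all $\tau,\omega>0$.

\begin{theorem}[Regular spectra]
\label{thm:general}
Assume \eqref{eq:reg} and let $k\ge1$. There are $c,C,S_0>0$, depending only on $k$ and $\mu$, such that for $S\ge S_0$,
\begin{align*}
\log W\le c\log\Delta(S)\quad&\Longrightarrow\quad E_k(W)\ge c\,S^{-k}\min\{1,q/d(S)\},\\
\log W\ge C\log\Delta(S)\quad&\Longrightarrow\quad e_W(F)\le CM_k(F)^2S^{-k}\min\{1,q/d(S)\}\quad\text{for all }F\in\cC^k.
\end{align*}
The upper bound is achieved using exact PCA.
\end{theorem}

When the eigenvalues decay rapidly, the constant in front of $\log\Delta(S)$ affects the leading order of the error. In this regime it can be identified, and \eqref{eq:reg} is not needed.

\begin{theorem}[Rapidly decaying spectra]
\label{thm:fast}
Suppose that $\lambda_j=O(j^{-\alpha})$ for every $\alpha$. Fix $k\ge1$ and $q$. Let $\kappa=4$ if $q<\infty$ and $\kappa=2$ if $q=\infty$, and define $S_W$ by $\Delta(S_W)=W^\kappa$. Then
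\[
E_k(W)=S_W^{-k+o(1)}\qquad\text{as }W\to\infty.
\]
In particular, if $\lambda_j=\exp(-\tau j^\omega)$ with $\tau,\omega>0$, then
\[
\log E_k(W)=-(1+o(1))\,k\,\tau^{\frac1{1+\omega}}\Big(\kappa\,\frac{1+\omega}{\omega}\log W\Big)^{\frac{\omega}{1+\omega}}.
\]
\end{theorem}

\begin{remark}
The two values of $\kappa$ reflect the two obstacles described in \cite[Section 3.2]{L23}. For finite $q$, the limit is the capacity of the network, which can store about $W^2$ bits. For $q=\infty$, the limit is the dimension of its range, which is at most $W$. For $q=1$, the constant in the last display agrees with that of \cite{Jiao} for uniform approximation on a box with sides $\sqrt{\lambda_j}$.
\end{remark}

\subsection{The underlying lower bound}

The following estimate holds for every spectrum. The background terms $g$ and $g'$ will allow us to add hard operators at different scales.

\begin{proposition}
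\label{prop:lower}
There are an absolute constant $C_0$ and constants $C_k$, depending only on $k$, with the following property. Let $J\subset\N$ have $d$ elements, let $1\le r\le\min(q,d)$, and let $S\ge1$ and $W\in\N$ satisfy
\begin{equation}
\label{eq:admissible}
\Delta_J(S)\ge(C_0\,d\,W)^4 .
\end{equation}
Let $g\in L^2_\mu(\cX;\cY)$ depend only on the coordinates in $J$. Then there is an $F:\cX\to\mathrm{span}(y_1,\dots,y_r)$, given by a smooth compactly supported function of the coordinates in $J$, such that
\[
\|F\|_{L^2_\mu}\le1,\qquad \sup_u\|D^jF(u)\|\le C_kS^{j/2}\sqrt{d/r}\quad(0\le j\le k),
\]
and $e_W(F+g+g')\ge1/4$ for every $g'\in L^2_\mu(\cX;\cY)$ that depends only on the coordinates outside $J$.
\end{proposition}

\paragraph{Sketch of proof.}
Let $G=(G_1,\dots,G_r)$ consist of independent centered Gaussian fields on $\R^d$ with covariance
\begin{equation}
\label{eq:field}
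\E[G_i(x)G_i(x')]=K(x-x'),\qquad K(x):=e^{-|x|^2/2}.
\end{equation}
Evaluated at $x=\sqrt S(u_j)_{j\in J}$, each component spreads its variance over at least $\Delta_J(S)^{1/2}$ directions of $L^2_\mu$. Networks of size $W$ have entropy $O(d^2W^2)$, so under \eqref{eq:admissible} they cannot follow it.

At a typical point, $\|D^jG(x)\|\lesssim\sqrt d$ for each fixed $j$, with a power of $d$ that does not grow with $j$. This bound fails at rare points, where the field must be cut off. For $k=1$ one can use the distance to the bad set, as in \cite{Liu}. For larger $k$, the distance function is not smooth enough, and mollifying it costs powers of $d$. Instead we split the bad set into well-separated islands of geometrically growing diameters, and remove each island with a radial cutoff. This gives the following lemma.

\begin{lemma}[Multiscale cutoff]
\label{lem:cutoff}
For $k\ge1$ and $\eta\in(0,1)$ there is a constant $C(k,\eta)$ with the following property. For all $1\le r\le d$ and $R\ge1$, there is a random function $\chi\in C_c^\infty(\R^d;[0,1])$, determined by $G$, such that almost surely
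\[
\max_{0\le j\le k}\sup_{x\in\R^d}\|D^j(\chi G)(x)\|\le C(k,\eta)\sqrt d,
\]
and $\Prob[\chi(x)\ne1]\le\eta$ for every $x$ with $|x|\le2R$.
\end{lemma}

The lemma is proved in Appendix \ref{app:cutoff}, and the proposition in Appendix \ref{app:lower}.

\subsection{The underlying upper bound}

The upper estimate also holds for every spectrum.

\begin{proposition}
\label{prop:upper}
Let $S\ge e$ and $n\in\N$, and put
\[
a_j:=\log\Big(1+\frac1{S\lambda_j}\Big),\qquad T:=\sum_{j\le n}S\lambda_ja_j .
\]
For every $F\in\cC^k$ there is a PCA-Net, using exact PCA, with
\begin{align*}
\E_{u\sim\mu}\|F(u)-\Psi(u)\|^2&\le CM_k(F)^2\Big(S^{-k}\min\{1,q/T\}+\sum_{j>n}\lambda_j\Big),\\
\log\size(\psi)&\le C\big(\log\Delta(S)+T+a_n+\log S\big).
\end{align*}
Here $C$ depends only on $k$.
\end{proposition}

\paragraph{Sketch of proof.}
We retain the Hermite polynomials whose multi-index $\nu$ satisfies $\sum_ja_j\nu_j\le T+(k-1)a_n$. The weights are chosen so that the generating function counting these multi-indices is exactly $\Delta_{[n]}(S)$. The discarded part is controlled by a weighted Hilbert--Schmidt norm of $D^kF$. Its square exceeds the squared operator norm by a factor of at most $T^{k-1}\min(T,q)$, and the truncation gains a factor $T^{k}$. Finally, the retained polynomials are emulated by ReLU networks. The details are in Appendix \ref{app:upper}.

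\section{Conclusion}
\label{sec:conclusion}

For Gaussian inputs with algebraic spectral decay, the mean-square error of PCA-Net on the $C^k$ ball is now known up to constants. Each additional derivative raises the exponent of $1/\log W$ by $\alpha$. A finite-dimensional output raises it by one, whatever the smoothness. For rapidly decaying spectra, the logarithm of the error is known to leading order.

Three questions remain. First, Propositions \ref{prop:lower} and \ref{prop:upper} apply to all spectra, but we have matching bounds only under \eqref{eq:reg} or rapid decay. Second, we have not decided whether the factor $\delta_W$ in Theorem \ref{thm:single}(b) is necessary within $\cC^k$. Part (c) removes it when $k\ge2$ and a bounded $k$-th derivative is relaxed to a Lipschitz $(k-1)$-st derivative. Third, our upper bounds are existence results, and they do not address training or empirical PCA.

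\appendix

\section{Proof of Lemma \ref{lem:cutoff}}
\label{app:cutoff}

In this appendix, $c$ and $C$ depend only on $k$. Define $\Phi:\R^d\to\ell^2(\N_0^d)$ by
\begin{equation}
\label{eq:Phi}
\Phi_\nu(x):=e^{-|x|^2/2}\,x^\nu/\sqrt{\nu!},\qquad\text{so that}\qquad\langle\Phi(x),\Phi(x')\rangle=K(x-x').
\end{equation}
We realize \eqref{eq:field} as $G_i=\sum_\nu\xi_{i,\nu}\Phi_\nu$, with independent standard Gaussians $\xi_{i,\nu}$. Since $\sum_\nu t^{|\nu|}/\sqrt{\nu!}<\infty$ for every $t$, the underlying power series is almost surely entire, and $G$ is smooth.

The derivative $D^mK(x)[h_1,\dots,h_m]$ equals $K(x)$ times a polynomial in the numbers $\langle x,h_i\rangle$ and $\langle h_i,h_j\rangle$, and this polynomial does not depend on $d$. Hence
\begin{equation}
\label{eq:Kbound}
\|D^mK(x)\|\le Ce^{-|x|^2/4}\qquad(0\le m\le2k+2).
\end{equation}

We use two standard facts about a continuous centered Gaussian process $(X_t)$ on a compact index set \cite[Theorems 1.3.3 and 2.1.1]{AT}. Dudley's bound states that $\E\sup_t X_t\lesssim\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$, where $N(\epsilon)$ is the covering number in the metric $\|X_t-X_{t'}\|_{L^2}$. The Borell--TIS inequality states that $\Prob[\sup_t X_t>\E\sup_t X_t+s]\le e^{-s^2/2v}$ for $s>0$, where $v=\sup_t\mathrm{Var}(X_t)$.

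\medskip\noindent\textbf{Step 1: (Local suprema)}
For $z\in\R^d$ let
\[
M(z):=\max_{0\le j\le k}\ \sup_{|x-z|\le1}\|D^jG(x)\|=\sup_{t\in I_z}X_t,\qquad X_t:=\langle w,D^jG(x)[h_1,\dots,h_j]\rangle .
\]
Here $I_z$ is the set of $t=(j,x,w,h_1,\dots,h_j)$ with $j\le k$ and $|x-z|,|w|,|h_i|\le1$. Covariances of derivatives of $G$ are derivatives of $K$, so \eqref{eq:Kbound} gives
\begin{equation}
\label{eq:cov}
|\E[X_tX_{t'}]|\le Ce^{-|x-x'|^2/4}.
\end{equation}
For fixed $j$, the map $t\mapsto X_t\in L^2$ is $C$-Lipschitz. In $w$ and the $h_i$ this follows from multilinearity, and in $x$ it follows from \eqref{eq:Kbound} with $m=2j+2$. Since $r\le d$, the set $I_z$ is a union of $k+1$ products of at most $k+2$ unit balls of dimension at most $d$. Therefore $\log N(\epsilon)\le Cd\log(1+C/\epsilon)$, and the diameter is at most $C$. Dudley's bound yields
\begin{equation}
\label{eq:EM}
\E M(z)\le C\sqrt d .
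\end{equation}

\medskip\noindent\textbf{Step 2: (Clusters)}
Let $V$ be a maximal $1$-separated subset of $\{|x|\le3R\}$. It is finite, and every point of that ball is within distance $1$ of $V$. By a volume comparison, any ball of radius $s$ contains at most $(2s+1)^d$ points of $V$. Call $z\in V$ \emph{bad} if $M(z)>A\sqrt d$, where $A$ will be a large constant depending only on $k$ and $\eta$.

Put $s_\ell:=100^{\ell+1}$ for $\ell\ge0$. The only \emph{$0$-cluster} rooted at $z\in V$ is $\{z\}$. An \emph{$(\ell+1)$-cluster} rooted at $z$ is the union of an $\ell$-cluster rooted at $z$ and an $\ell$-cluster rooted at some $z'\in V$ with $s_\ell<|z-z'|\le10s_\ell$.

An $\ell$-cluster lies within distance $10\sum_{i<\ell}s_i<s_\ell/9$ of its root. The two halves of an $(\ell+1)$-cluster are therefore at distance at least $7s_\ell/9\ge s_\ell/2+2$ from each other. It follows that an $\ell$-cluster $Q$ has exactly $2^\ell$ points. It also follows that, for each $z\in Q$, the set $Q\setminus\{z\}$ splits into sets $Q_0,\dots,Q_{\ell-1}$ with
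\begin{equation}
\label{eq:split}
|Q_i|=2^i,\qquad \mathrm{dist}(z,Q_i)\ge s_i/2+2 .
\end{equation}

Let $n_\ell$ be the largest number of $\ell$-clusters with a common root. Then $n_0=1$ and $n_{\ell+1}\le(21s_\ell)^dn_\ell^2$, so
\begin{equation}
\label{eq:count}
n_\ell\le\exp\Big(2^\ell d\sum_{i\ge0}2^{-i-1}\log(21s_i)\Big)\le e^{Cd2^\ell}.
\end{equation}

Fix an $\ell$-cluster $Q$. The sum $\sum_{z\in Q}M(z)$ is the supremum of the Gaussian process $\sum_{z\in Q}X_{t_z}$, indexed by $(t_z)\in\prod_{z\in Q}I_z$. By \eqref{eq:cov} and \eqref{eq:split}, the variance of this process is at most
\[
C2^\ell\Big(1+\sum_{i\ge0}2^ie^{-s_i^2/16}\Big)\le C2^\ell .
\]
By \eqref{eq:EM}, the supremum has mean at most $C2^\ell\sqrt d$. If every point of $Q$ is bad, the supremum exceeds $A2^\ell\sqrt d$. For large $A$, the Borell--TIS inequality gives
\begin{equation}
\label{eq:allbad}
\Prob[\text{every point of }Q\text{ is bad}]\le e^{-cA^2d2^\ell}.
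\end{equation}

\medskip\noindent\textbf{Step 3: (Islands)}
Let $B_0$ be the set of bad points, and define
\[
B_{\ell+1}:=\{z\in B_\ell:\ s_\ell<|z-z'|\le10s_\ell\text{ for some }z'\in B_\ell\}.
\]
Since $V$ is bounded, $B_\ell$ is empty for large $\ell$. By induction, each $z\in B_\ell$ is the root of an $\ell$-cluster of bad points. From \eqref{eq:count} and \eqref{eq:allbad},
\begin{equation}
\label{eq:Bl}
\Prob[z\in B_\ell]\le e^{-(cA^2-C)d2^\ell}.
\end{equation}
By a fixed rule, select a maximal subset $Z_\ell$ of $B_\ell\setminus B_{\ell+1}$ with pairwise distances greater than $s_\ell$. Every point of $B_\ell\setminus B_{\ell+1}$ is within $s_\ell$ of $Z_\ell$. Since no point of $Z_\ell$ belongs to $B_{\ell+1}$, the pairwise distances in $Z_\ell$ are in fact greater than $10s_\ell$.

\medskip\noindent\textbf{Step 4: (The cutoff)}
Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$, and put $\theta(x):=\vartheta(|x|^2)$. By the chain rule, $\|D^j\theta\|\le C$ for $j\le k$, independently of $d$. Define
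\[
\chi_\ell(x):=1-\sum_{z\in Z_\ell}\theta\Big(\frac{x-z}{s_\ell}\Big),\qquad
\chi(x):=\theta(x/R)\prod_{\ell\ge0}\chi_\ell(x).
\]
Only finitely many factors differ from $1$. For fixed $\ell$, the summands have disjoint supports. Hence $0\le\chi_\ell\le1$ and $\|D^j\chi_\ell\|\le(C/s_\ell)^j$ for $j\le k$. The product rule gives
\[
\|D^j\chi\|\le\Big(\frac CR+\sum_{\ell\ge0}\frac C{s_\ell}\Big)^j\le C\qquad(j\le k).
\]

The function $\chi G$ vanishes for $|x|>3R$. If $|x|\le3R$, choose $z\in V$ with $|x-z|\le1$. If $z$ is not bad, the product rule gives $\|D^j(\chi G)(x)\|\le CA\sqrt d$. If $z$ is bad, then $z\in B_\ell\setminus B_{\ell+1}$ for some $\ell$. In that case $x$ is within $s_\ell+1<2s_\ell$ of $Z_\ell$, so $\chi$ vanishes in a neighborhood of $x$. This proves the derivative bound.

Finally, let $|x|\le2R$. If $\chi(x)\ne1$, then some $B_\ell$ has a point within $3s_\ell$ of $x$. By \eqref{eq:Bl},
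\[
\Prob[\chi(x)\ne1]\le\sum_{\ell\ge0}\Big(7s_\ell\,e^{-(cA^2-C)2^\ell}\Big)^d .
\]
For a sufficiently large $A=A(k,\eta)$, the right side is at most $\eta$ for every $d\ge1$. \qed

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

\subsection{Covering numbers of networks with a free encoder}

For a measurable $g_0:\R^d\to\R$, let $\cN(g_0)$ be the class of all functions
\[
x\mapsto\langle v,\psi(Ax+b)\rangle+t_0+t_1g_0(x),\qquad\size(\psi)\le W,
\]
with arbitrary matrices $A$, vectors $b,v$, and real numbers $t_0,t_1$.

\begin{lemma}
\label{lem:cover}
Let $B\ge1$ and $\epsilon\in(0,1)$, and let $\pi$ be a probability measure on $\R^d$. The class $\{\clip_{[-B,B]}\circ f:f\in\cN(g_0)\}$ has an $\epsilon$-cover in $L^2(\pi)$ of cardinality at most $\exp(C(B,\epsilon)d^2W^2)$.
\end{lemma}

\begin{proof}
Recall that the pseudo-dimension of a class of functions is the VC dimension of its subgraphs. We use three known facts.
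\begin{enumerate}
\item[(i)] If membership in a family of sets with $p$ real parameters can be decided by at most $t$ arithmetic operations and comparisons, then the family has VC dimension at most $4p(t+2)$ (\cite{GJ}; \cite[Theorem 8.4]{AB}).
\item[(ii)] Composition with a fixed non-decreasing function does not increase the pseudo-dimension \cite[Theorem 11.3]{AB}.
\item[(iii)] A class of $[0,1]$-valued functions of pseudo-dimension $P$ has an $\epsilon$-cover in $L^1(\pi)$ of cardinality at most $e(P+1)(2e/\epsilon)^P$ \cite{Haussler}.
\end{enumerate}
A hidden or output unit of $\psi$ with no non-zero incoming weight or bias vanishes identically. After deleting these units, at most $W$ remain. Number them in order of evaluation, and pad with zero units to obtain exactly $W$. Each unit applies either $\sigma$ or the identity to an affine function of $x$ and of some earlier units. There are at most $W$ connections between units. The choices of activations and connections give at most $2^W(W^2+1)^W$ patterns.

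For a fixed pattern, $f$ is an affine combination of the units and of $g_0(x)$, which we treat as an additional input. There are $O(dW)$ real parameters, and an evaluation takes $O(dW)$ operations. By (i) and (ii), the clipped functions with this pattern have pseudo-dimension $O(d^2W^2)$. Apply (iii) after rescaling, and use $\|h\|_{L^2}^2\le2B\|h\|_{L^1}$ for $|h|\le2B$. The union of the resulting covers over all patterns has the required cardinality.
\end{proof}

\subsection{Construction of the hard operator}

Write $x=\sqrt S(u_j)_{j\in J}\in\R^d$, and let $\pi$ be its law under $\mu$. In this subsection, norms and inner products of scalar functions are those of $L^2(\pi)$. Regard $g_i:=\langle g,y_i\rangle$ as a function of $x$, for $i\le r$. Put $\epsilon:=1/16$.

The covariance operator of $G_i$ on $L^2(\pi)$ is the integral operator $\mathsf K$ with kernel $K(x-x')$. By the Schur test and a Gaussian integral,
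\begin{equation}
\label{eq:schur}
\|\mathsf K\|\le\sup_x\int K(x-x')\,\pi(dx')=\Delta_J(S)^{-1/2}.
\end{equation}
On the other hand, $\E\|G_i\|^2=1$.

\medskip\noindent\textbf{Step 1: (Three small errors)}
Each $G_i(x)$ is a standard Gaussian. Hence there is an absolute constant $B$ such that, with $\clip:=\clip_{[-B,B]}$,
\[
\E\|G_i-\clip\, G_i\|^2\le\epsilon^2 .
\]
Let $\eta:=\epsilon^4/6$, choose $R\ge1$ with $\pi(|x|>2R)\le\eta$, and take $\chi$ from Lemma \ref{lem:cutoff}. The event $\chi(x)\ne1$ has probability at most $2\eta$, jointly in $G$ and $x\sim\pi$. By the Cauchy--Schwarz inequality,
\[
\E\|(1-\chi)G_i\|^2\le\sqrt{3\cdot2\eta}=\epsilon^2 .
\]
Let $\mathcal H_i$ be the $\epsilon$-cover given by Lemma \ref{lem:cover} for $\cN(g_i)$. It does not depend on $G$. Let $Y_i$ be the maximum of $|\langle G_i,h\rangle|/\|h\|$ over non-zero $h\in\mathcal H_i$. By \eqref{eq:schur}, each $\langle G_i,h\rangle/\|h\|$ is a centered Gaussian of variance at most $\Delta_J(S)^{-1/2}$. The standard bound for a maximum of Gaussians and \eqref{eq:admissible} give
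\[
\E Y_i^2\le C\Delta_J(S)^{-1/2}\log(2|\mathcal H_i|)\le C/C_0^2\le\epsilon^2,
\]
once the absolute constant $C_0$ is large enough. Consequently,
\[
U_i:=Y_i+\epsilon+\|G_i-\clip\, G_i\|+\|(1-\chi)G_i\|
\quad\text{satisfies}\quad\E U_i^2\le(4\epsilon)^2=\tfrac1{16}.
\]

\medskip\noindent\textbf{Step 2: (Distance to the networks)}
Let $f\in\cN(g_i)$, and choose $h\in\mathcal H_i$ within $\epsilon$ of $\clip\, f$. Projecting $G_i$ onto the span of $h$ shows that $\|G_i-h\|\ge\|G_i\|-Y_i$. Since $\clip$ is $1$-Lipschitz,
\begin{equation}
\label{eq:dist}
\|\chi G_i-f\|\ge\|\clip\, G_i-\clip\, f\|-\|(1-\chi)G_i\|\ge\|G_i\|-U_i .
\end{equation}
Let $\Gamma^2:=\sum_{i\le r}\|G_i\|^2$. The expectation of $\Gamma^2-4\sum_iU_i^2$ is at least $3r/4$. Fix a realization for which this quantity is at least $r/2$ and the derivative bound of Lemma \ref{lem:cutoff} holds. Then $\Gamma^2\ge r/2$ and $(\sum_iU_i^2)^{1/2}\le\Gamma/2$. By \eqref{eq:dist} and the triangle inequality in $\R^r$,
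\begin{equation}
\label{eq:dist2}
\sum_{i\le r}\|\chi G_i-f_i\|^2\ge\Gamma^2/4\qquad\text{for all }f_i\in\cN(g_i).
\end{equation}

\medskip\noindent\textbf{Step 3: (Conclusion)}
Define
\[
F(u):=\Gamma^{-1}\chi(x)\sum_{i\le r}G_i(x)\,y_i .
\]
Then $\|F\|_{L^2_\mu}\le1$. The derivative bounds follow from Lemma \ref{lem:cutoff}, the chain rule and $\Gamma^2\ge r/2$.

Let $\Psi$ be a PCA-Net of size at most $W$, and freeze the coordinates outside $J$. Then $g'$ is constant and $\cE_\cX(u)$ is an affine function of $x$. Hence $f_i:=\Gamma\langle\Psi-g-g',y_i\rangle$ belongs to $\cN(g_i)$. By \eqref{eq:dist2}, the integral of $\|F+g+g'-\Psi\|_\cY^2$ over $x\sim\pi$ is at least $1/4$. The frozen coordinates are independent of $x$, so integrating over them gives $e_W(F+g+g')\ge1/4$. \qed

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

We use Yarotsky's multiplication network \cite[Proposition 3]{Y17}: for $\delta\in(0,1)$, the product on $[-1,1]^2$ can be approximated with uniform error $\delta$ by a ReLU network of size and depth $O(\log(2/\delta))$. Clipping is a ReLU network of bounded size, and a number can be carried through a layer at bounded cost, since $t=\sigma(t)-\sigma(-t)$.

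By homogeneity, assume $M_k(F)=1$. Put $z_j:=u_j/\sqrt{\lambda_j}$. Expand $F=\sum_\nu c_\nu H_\nu(z)$ in orthonormal Hermite polynomials, with $c_\nu\in\cY$ and $\nu$ ranging over finitely supported multi-indices.

\medskip\noindent\textbf{Step 1: (Derivatives and Hermite coefficients)}
Let $\partial_j$ be the derivative in the direction $\phi_j$. The derivatives of $F$ of order less than $k$ are locally Lipschitz and grow at most polynomially. Gaussian integration by parts therefore gives $\E[(\partial_jF)H_\nu]=\sqrt{(\nu_j+1)/\lambda_j}\,c_{\nu+e_j}$, and this can be iterated up to order $k$. By Parseval's identity, for $m\le k$,
\begin{equation}
\label{eq:parseval}
\lambda_{j_1}\cdots\lambda_{j_m}\,\E\|\partial_{j_1}\cdots\partial_{j_m}F\|^2=\sum_\nu N_\nu(j_1,\dots,j_m)\,\|c_\nu\|^2 .
\end{equation}
Here $N_\nu(j_1,\dots,j_m)$ is a product of falling factorials. It equals the number of ways to draw, in order and without replacement, balls of colors $j_1,\dots,j_m$ from an urn containing $\nu_j$ balls of color $j$. Taking $m=1$ and summing over $j>n$, we obtain
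\begin{equation}
\label{eq:tail}
\sum_{\mathrm{supp}\,\nu\not\subset[n]}\|c_\nu\|^2\le\sum_{j>n}\lambda_j .
\end{equation}

\medskip\noindent\textbf{Step 2: (Truncation)}
Put $t:=T+(k-1)a_n$ and
\[
\Lambda:=\Big\{\nu:\ \mathrm{supp}\,\nu\subset[n],\ \sum_ja_j\nu_j\le t\Big\}.
\]
Since $(1-e^{-a_j})^{-1}=1+S\lambda_j$,
\begin{equation}
\label{eq:card}
|\Lambda|\le e^t\sum_{\mathrm{supp}\,\nu\subset[n]}e^{-\sum_ja_j\nu_j}=e^t\Delta_{[n]}(S).
\end{equation}
Let $\nu\notin\Lambda$ be supported in $[n]$, and give each ball of color $j$ the weight $a_j\le a_n$. After any $k-1$ or fewer draws, the remaining balls have total weight at least $T$. Summing successively over the last draw, the one before it, and so on, gives
\[
\sum_{j_1,\dots,j_k\le n}a_{j_1}\cdots a_{j_k}N_\nu(j_1,\dots,j_k)\ge T^k .
\]
Put $w_j:=S\lambda_ja_j$, so that $0<w_j\le1$ and $\sum_{j\le n}w_j=T$. From \eqref{eq:parseval},
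\[
T^k\sum_{\nu\notin\Lambda,\ \mathrm{supp}\,\nu\subset[n]}\|c_\nu\|^2
\le S^{-k}\,\E\sum_{j_1,\dots,j_k\le n}w_{j_1}\cdots w_{j_k}\big\|D^kF(u)[\phi_{j_1},\dots,\phi_{j_k}]\big\|^2 .
\]
Every bounded linear map $A:\cX\to\cY$ satisfies $\sum_{j\le n}w_j\|A\phi_j\|^2\le\min(T,q)\|A\|^2$. Indeed, the bound by $T$ is immediate, and for finite $q$ the squared Hilbert--Schmidt norm is at most $q\|A\|^2$. Apply this in the last argument of $D^kF(u)$, and sum over the other $k-1$ indices. The right side is then at most $S^{-k}T^{k-1}\min(T,q)$. Together with \eqref{eq:tail}, this shows that $F_\Lambda:=\sum_{\nu\in\Lambda}c_\nu H_\nu$ satisfies
\begin{equation}
\label{eq:trunc}
\|F-F_\Lambda\|_{L^2_\mu}^2\le\varepsilon^2:=S^{-k}\min\{1,q/T\}+\sum_{j>n}\lambda_j .
\end{equation}

\medskip\noindent\textbf{Step 3: (Emulation of one polynomial)}
We claim that for $|\nu|=m\ge1$ and $\delta\in(0,1)$ there is a ReLU network $\tilde H_\nu$ with $\|H_\nu-\tilde H_\nu\|_{L^2}\le\delta$, whose size and depth are bounded by a fixed polynomial in $m+\log(1/\delta)$. Sharper results are in \cite{SZ}; we include the short argument.

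The zeros of the Hermite polynomials of degree at most $m$ are real and lie in $[-2\sqrt m,2\sqrt m]$. Thus $H_\nu=(\nu!)^{-1/2}\prod_{i=1}^m(z_{j_i}-\zeta_i)$ with $|\zeta_i|\le2\sqrt m$. Let $R:=C(m+\log(1/\delta))$ with a large absolute constant $C$. Clip the variables $z_{j_i}$ to $[-R,R]$, and divide each factor by $2R$. Multiply the factors successively, clipping each partial product to $[-1,1]$, with total error at most $\frac\delta2(2R)^{-m}$. Then multiply by $(\nu!)^{-1/2}(2R)^m$.

The resulting network has size $O(m^2(m\log R+\log(1/\delta)))$ and is bounded by $(2R)^m$. Its error is at most $\delta/2$ unless some $|z_{j_i}|>R$, an event of probability at most $2me^{-R^2/2}$. Hypercontractivity gives $\|H_\nu\|_{L^4}\le3^{m/2}$ \cite[Theorem 5.10]{Janson}. By H\"older's inequality, the $L^2$ error on the exceptional event is at most
\[
\big(3^{m/2}+(2R)^m\big)(2m)^{1/4}e^{-R^2/8}\le\delta/2 .
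\]
This proves the claim. The constant $H_0$ is represented exactly.

\medskip\noindent\textbf{Step 4: (Conclusion)}
Take $\delta^2:=S^{-k}\min\{1,1/T\}/|\Lambda|$ and $\tilde F:=\sum_{\nu\in\Lambda}c_\nu\tilde H_\nu$. Since $\sum_\nu\|c_\nu\|^2\le1$, we have $\|F_\Lambda-\tilde F\|_{L^2_\mu}\le\delta|\Lambda|^{1/2}\le\varepsilon$.

Let $P$ be the orthogonal projection onto the leading $\min(q,|\Lambda|)$ eigenvectors of $\E[F\otimes F]$. The range of $F_\Lambda$ lies in a subspace of at most this dimension. By the optimality of PCA and \eqref{eq:trunc}, $\|F-PF\|_{L^2_\mu}\le\varepsilon$. Hence $\Psi:=P\tilde F$ satisfies $\|F-\Psi\|_{L^2_\mu}\le3\varepsilon$. It is a PCA-Net that uses exact PCA. Its network consists of the $\tilde H_\nu$ in parallel, padded to a common depth, followed by a linear map with at most $|\Lambda|^2$ entries.

To bound the size, let $\Theta:=\log\Delta(S)+T+a_n+\log S\ge1$. By \eqref{eq:card}, $\log|\Lambda|\le(k+1)\Theta$, and hence $\log(1/\delta)\le C\Theta$. Since $a_j\ge a_1\ge(1+S\lambda_1)^{-1}$, each $\nu\in\Lambda$ has degree at most $t(1+S\lambda_1)\le k\Theta e^\Theta$. By Step 3, the total size is at most $e^{C\Theta}$. \qed

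\section{Proofs of Theorems \ref{thm:main}, \ref{thm:single} and \ref{thm:general}}
\label{app:theorems}

\subsection{Proof of Theorem \ref{thm:general}}

Let $S$ be large and $d:=d(S)$, which tends to infinity with $S$. Fix $p\in(1/\beta,1)$. Since $S\lambda_{d+1}<1$, condition \eqref{eq:reg} gives
\begin{equation}
\label{eq:psum}
\sum_{j>d}(S\lambda_j)^p\le L^p\sum_{j>d}\Big(\frac{d+1}j\Big)^{\beta p}\lesssim d .
\end{equation}
We have $\log(1+x)\le x^p$ on $[0,1]$, and each factor of $\Delta_{[d]}(S)$ is at least $2$. Therefore
\begin{equation}
\label{eq:head}
d\log2\le\log\Delta_{[d]}(S)\le\log\Delta(S)\le\log\Delta_{[d]}(S)+Cd\lesssim\log\Delta_{[d]}(S).
\end{equation}

\paragraph{Lower bound.}
Suppose that $\log W\le c\log\Delta(S)$ with $c$ small. By \eqref{eq:head}, both $4\log W$ and $4\log(C_0d)$ are at most $\frac12\log\Delta_{[d]}(S)$ for large $S$. So \eqref{eq:admissible} holds with $J=[d]$. Apply Proposition \ref{prop:lower} with $r=\min(q,d)$ and $g=g'=0$. Dividing the resulting operator by $C_kS^{k/2}\sqrt{d/r}$ puts it in the unit ball of $C^k$. Hence $E_k(W)\ge S^{-k}r/(4C_k^2d)$.

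\paragraph{Upper bound.}
Apply Proposition \ref{prop:upper} with $n:=\#\{j:\lambda_j\ge S^{-b}\}$, where $b:=(k+1)/(1-p)$. Then $n\ge d$ and $a_n\lesssim\log S\lesssim\log\Delta(S)$. Since $\sum_j\lambda_j^p<\infty$ and $d\le S\sum_j\lambda_j$,
\[
\sum_{j>n}\lambda_j\le S^{-b(1-p)}\sum_j\lambda_j^p\lesssim S^{-k-1}\lesssim S^{-k}/d .
\]
The function $x\log(1+1/x)$ takes values in $[\log2,1]$ for $x\ge1$, and it is $O(x^p)$ on $(0,1]$. By \eqref{eq:psum} and \eqref{eq:head}, $T\asymp d\lesssim\log\Delta(S)$. Substituting these estimates in Proposition \ref{prop:upper} proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Condition \eqref{eq:reg} holds with $\beta=\alpha$, and $d=d(S)\asymp S^{1/\alpha}$. Moreover,
\[
\log\Delta_{[d]}(S)\le\sum_{j\le d}\log\big(C(d/j)^\alpha\big)\lesssim d .
\]
By \eqref{eq:head}, $\log\Delta(S)\asymp S^{1/\alpha}$. Apply Theorem \ref{thm:general} with $S=(A\log W)^\alpha$, taking the constant $A$ large for the lower bound and small for the upper bound. In both cases $S^{-k}\min\{1,q/d(S)\}\asymp\rho_k(W)$, with constants independent of $q$. \qed

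\subsection{Proof of Theorem \ref{thm:single}}

\paragraph{Part (a).}
As in \cite{Y17,L23}, we add hard functions one at a time. Let $C_k$ be the constants of Proposition \ref{prop:lower}. For fixed $m$ and $n$, keeping only the first $n$ factors shows that
\[
\liminf_{\ell\to\infty}\ \ell^{-1}\log\Delta_{[\ell]}(2^{\ell/m})\ge(n/m)\log2 .
\]
Since $n$ is arbitrary, the limit is infinite for each $m$. We can therefore choose integers $k_\ell\to\infty$ so slowly that, with $S_\ell:=2^{\ell/k_\ell}$,
\[
\ell^{-1}\log\Delta_{[\ell]}(S_\ell)\to\infty,\qquad C_{k_\ell}\le2^\ell\quad\text{for all large }\ell .
\]
Put $W_\ell:=\lfloor\Delta_{[\ell]}(S_\ell)^{1/4}/(C_0\ell)\rfloor$. Then $\ell^{-1}\log W_\ell\to\infty$.

Starting from a large $\ell_0$, choose $F_\ell$ recursively by Proposition \ref{prop:lower}, with parameters $k_\ell$, $S_\ell$, $W_\ell$, $J=[\ell]$, $r=1$ and background
\[
g=10^\ell\sum_{\ell_0\le i<\ell}10^{-i}F_i .
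\]
Let $F:=\sum_{\ell\ge\ell_0}10^{-\ell}F_\ell$. Each $F_\ell$ has bounded derivatives of all orders, and $\|F_\ell\|_{C^{k_\ell}}\le2^{3\ell/2}\sqrt\ell$. The series thus converges in every $C^k$ norm. For $W\le W_\ell$,
\[
e_W(F)^{1/2}\ge\tfrac12\,10^{-\ell}-\sum_{i>\ell}10^{-i}\|F_i\|_{L^2_\mu}\ge\tfrac13\,10^{-\ell}.
\]
The least $\ell\ge\ell_0$ with $W_\ell\ge W$ is $o(\log W)$. Hence $e_W(F)\ge W^{-o(1)}$.

\paragraph{Parts (b) and (c).}
Here we use disjoint blocks of coordinates. Put
\[
J_\ell:=\{2^\ell+1,\dots,2^{\ell+1}\},\quad d_\ell:=2^\ell,\quad r_\ell:=\min(q,d_\ell),\quad S_\ell:=1/\lambda_{2^{\ell+1}},\quad W_\ell:=\lfloor2^{d_\ell/5}\rfloor .
\]
Then $\Delta_{J_\ell}(S_\ell)\ge2^{d_\ell}$. Choose $\ell_0$ so large that \eqref{eq:admissible} holds for all $\ell\ge\ell_0$ and $\sum_{\ell\ge\ell_0}S_\ell^{-1/2}\le1$. Let $F_\ell$ be the operator of Proposition \ref{prop:lower} with $g=0$, divided by $C_kS_\ell^{k/2}\sqrt{d_\ell/r_\ell}$. Thus $\sup_u\|D^jF_\ell(u)\|\le S_\ell^{(j-k)/2}$ for $j\le k$. For amplitudes $b_\ell\in(0,1]$, the series
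\[
F:=\sum_{\ell\ge\ell_0}b_\ell F_\ell
\]
converges in $C^{k-1}$, and $\|F\|_{C^{k-1}}\le1$.

Let $\ell\ge\ell_0$ and $W_{\ell-1}<W\le W_\ell$, so that $\log W\asymp d_\ell$. The terms other than $b_\ell F_\ell$ depend only on coordinates outside $J_\ell$, and can be placed in $g'$. Therefore
\begin{equation}
\label{eq:block}
e_W(F)\ge\frac{b_\ell^2\,r_\ell}{4C_k^2S_\ell^kd_\ell}\ge c_1b_\ell^2\,\rho_k(W),
\end{equation}
where $c_1>0$ depends only on $k$ and $\mu$.

It remains to control the $k$-th derivative. Let $P_\ell$ be the orthogonal projection onto the coordinates in $J_\ell$. For unit vectors $h_1,\dots,h_k$ and any finite set $I$ of indices, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:diag}
\Big\|\sum_{\ell\in I}b_\ell D^kF_\ell(u)[h_1,\dots,h_k]\Big\|
\le\sum_{\ell\in I}b_\ell\prod_{i=1}^k\|P_\ell h_i\|
\le\begin{cases}\max_{\ell\in I}b_\ell,&k\ge2,\\[2pt](\sum_{\ell\in I}b_\ell^2)^{1/2},&k=1.\end{cases}
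\end{equation}

For (b) with $k\ge2$, take $b_\ell^2:=\min\{1,c_1^{-1}\sup_{W>W_{\ell-1}}\delta_W\}$, which tends to zero. For $k=1$, take $b_\ell^2:=\frac13\ell^{-3/2}$, and note that $\ell\asymp\log\log W$ in \eqref{eq:block}. In both cases, \eqref{eq:diag} shows that the series converges in $C^k$ and that $\|F\|_{C^k}\le1$. The lower bound for large $W$ follows from \eqref{eq:block}.

For (c), take $b_\ell=1$. By \eqref{eq:diag}, all partial sums lie in the unit ball of $C^k$, so $D^{k-1}F$ is $1$-Lipschitz. The lower bound is \eqref{eq:block}. The upper bound of Theorem \ref{thm:main} applies to the partial sums, and it passes to their uniform limit $F$. \qed

\section{Proof of Theorem \ref{thm:fast}}
\label{app:fast}

For large $S$, let $n=n(S)$ be the least positive integer with $\sum_{j>n}\lambda_j\le S^{-k}$. Rapid decay gives $n=S^{o(1)}$. We will use the inequalities
\begin{equation}
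\label{eq:mono}
\Delta_{[n]}(S)\ge\Delta(S)/e,\qquad
\Delta(S')\ge\frac{S'}{2S}\,\Delta(S)\quad\text{for }S'\ge S\ge1/\lambda_1 .
\end{equation}
The first follows from $\sum_{j>n}S\lambda_j\le1$. For the second, compare the first factors of the two products, and use monotonicity for the others. Fix $\epsilon\in(0,1)$, and note that $S_W\to\infty$.

\subsection{Lower bound}

Take $S:=S_W^{1+\epsilon}$. By \eqref{eq:mono}, $\Delta_{[n]}(S)\ge W^\kappa S_W^\epsilon/(2e)$.

If $q<\infty$, then $\kappa=4$, and \eqref{eq:admissible} holds with $J=[n]$ for large $W$. Proposition \ref{prop:lower} with $r=1$ gives $E_k(W)\gtrsim S^{-k}/n$.

If $q=\infty$, identify $\cY$ with $\ell^2(\N_0^n)$, and let $F(u):=\Phi(\sqrt S(u_1,\dots,u_n))$ with $\Phi$ from \eqref{eq:Phi}. Then $\|F(u)\|=1$ for all $u$, and $\|F\|_{C^k}\lesssim S^{k/2}$ by \eqref{eq:Kbound}. With $\pi$ and $\mathsf K$ as in Appendix \ref{app:lower} for $J=[n]$, the operator $\mathsf U:\cY\to L^2(\pi)$, $y\mapsto\langle\Phi(\cdot),y\rangle$, satisfies $\mathsf U\mathsf U^*=\mathsf K$. By \eqref{eq:schur}, $\E\langle F,y\rangle^2\le\Delta_{[n]}(S)^{-1/2}$ for every unit vector $y$. A network of size $W$ has at most $W$ output components that do not vanish identically. The range of the PCA-Net thus lies in a subspace of dimension at most $W$, and
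\[
e_W(F)\ge1-W\Delta_{[n]}(S)^{-1/2}\ge\tfrac12\qquad\text{for large }W.
\]

In both cases, $E_k(W)\ge S_W^{-k(1+\epsilon)-o(1)}$.

\subsection{Upper bound}

We combine local Taylor polynomials with bit extraction, as in \cite{BHLM,Y18,Jiao}. The following form of bit extraction is sufficient.

\begin{lemma}
\label{lem:lookup}
Every function $f:\{0,\dots,N-1\}\to\{0,1\}$ is the restriction of a ReLU network of size and depth $O(\sqrt N)$.
\end{lemma}

\begin{proof}
Let $m:=\lceil\sqrt N\rceil$, extend $f$ by zero, and write the input as $i=am+b$ with $0\le a,b<m$. On these integers, both $a$ and $w:=\sum_{s<m}2^sf(am+s)$ agree with continuous piecewise linear functions of $i$ having $O(m)$ pieces. So $a$, $b$ and $w$ can be computed with size $O(m)$. For $s=m-1,\dots,0$, set $t_s:=\clip_{[0,1]}(w-2^s+1)$ and replace $w$ by $w-2^st_s$. Then $t_s=f(am+s)$, and $f(i)=\sum_s\sigma(t_s-|b-s|)$. Accumulating this sum along the way costs a bounded size for each $s$.
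\end{proof}

Let $\|F\|_{C^k}\le1$ and $S:=S_W^{1-\epsilon}$.

\medskip\noindent\textbf{Step 1: (Piecewise polynomial approximation)}
Put $R:=\log S$. For $j\le n$, let $\bar u_j$ be $u_j$ clipped to $[-R\sqrt{\lambda_j},R\sqrt{\lambda_j}]$, and let $\bar u:=\sum_{j\le n}\bar u_j\phi_j$. Since $F$ is $1$-Lipschitz,
\[
\E\|F(u)-F(\bar u)\|^2\le\sum_{j>n}\lambda_j+Ce^{-R^2/2}\lesssim S^{-k}.
\]
Divide the $j$-th interval into $N_j:=\lceil2R\sqrt{nS\lambda_j}\rceil$ equal parts. This produces $N:=\prod_{j\le n}N_j$ cells of diameter at most $S^{-1/2}$. Since $\lceil x\rceil^2\le1+4x^2$ for $x>0$, and $16R^2n=S^{o(1)}$, \eqref{eq:mono} gives for large $W$
\begin{equation}
\label{eq:cells}
N^2\le\Delta(16R^2nS)\le\Delta(S_W^{1-\epsilon/2})\le2W^\kappa S_W^{-\epsilon/2}.
\end{equation}
On the cell with center $z$, Taylor's theorem gives
\[
\Big\|F(\bar u)-\sum_{|\nu|<k}c_\nu(z)(\bar u-z)^\nu\Big\|\le S^{-k/2},\qquad c_\nu(z):=\frac{\partial^\nu F(z)}{\nu!},\quad\|c_\nu(z)\|\le1 .
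\]
The sum is over multi-indices supported in $[n]$. It has $P\le(n+1)^{k-1}=S^{o(1)}$ terms.

\medskip\noindent\textbf{Step 2: (Locating the cell)}
Map the $j$-th interval affinely onto $[0,N_j]$, and clip the image of $\bar u_j$ to $[\frac12,N_j-\frac12]$. The result $w$ is almost surely not an integer, and $\lfloor w\rfloor$ is the index of the subinterval containing $\bar u_j$. For $s=\lceil\log_2N_j\rceil,\dots,0$, set $t_s:=\clip_{[0,1]}(A(w-2^s))$ and replace $w$ by $w-2^st_s$. For almost every $u$, the $t_s$ are the exact binary digits of the index once the slope $A$ is large enough. For all $j\le n$ together, this takes size $S^{o(1)}$, independently of $A$.

The rest of the network will be a fixed continuous function of $\bar u$ and the numbers $t_s$, all of which range over a compact set. By dominated convergence as $A\to\infty$, it suffices to estimate the error with exact digits.

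The center $z$ and the cell number $i\in\{0,\dots,N-1\}$, in mixed-radix order, are affine functions of the digits. Multiplication networks of total size $S^{o(1)}$ then compute numbers $m_\nu\in[-1,1]$ with $|m_\nu-(\bar u-z)^\nu|\le S^{-k}/P$.

\medskip\noindent\textbf{Step 3: (The case $q=\infty$)}
For each cell number $i'$ and each $\nu$, output
\[
\sigma(m_\nu-|i-i'|)-\sigma(-m_\nu-|i-i'|).
\]
This equals $m_\nu$ if $i=i'$, and zero otherwise. Let the decoder send the corresponding basis vector to the coefficient $c_\nu$ of cell $i'$. The squared error is $O(S^{-k})$, and the size is $NS^{o(1)}$. By \eqref{eq:cells} with $\kappa=2$, the size is at most $W$ for large $W$.

\medskip\noindent\textbf{Step 4: (The case $q<\infty$)}
Round the $qP$ numbers $\langle c_\nu(z),y_l\rangle\in[-1,1]$ to accuracy $S^{-k}/(qP)$. This takes $O(\log S)$ binary digits each. Every digit is a $\{0,1\}$-valued function of the cell number, so it is computed by Lemma \ref{lem:lookup}. Carry the $m_\nu$ alongside these $S^{o(1)}$ networks. Multiply them by the rounded coefficients, to the same accuracy, and sum over $\nu$. The squared error is $O(S^{-k})$, and the size is $\sqrt N\,S^{o(1)}$. By \eqref{eq:cells} with $\kappa=4$, the size is at most $W$ for large $W$.

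\medskip\noindent\textbf{Step 5: (Conclusion)}
In both cases, $E_k(W)\lesssim S_W^{-k(1-\epsilon)}$. Since $\epsilon$ was arbitrary, the two bounds give $E_k(W)=S_W^{-k+o(1)}$. For $\lambda_j=\exp(-\tau j^\omega)$, comparison with an integral shows that
\[
\log\Delta(S)=(1+o(1))\int_0^\infty(\log S-\tau x^\omega)_+\,dx=(1+o(1))\,\frac\omega{1+\omega}\,\tau^{-1/\omega}(\log S)^{1+1/\omega}.
\]
Solving $\log\Delta(S_W)=\kappa\log W$ for $\log S_W$ gives the last assertion of the theorem. \qed

\end{document}
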